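\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

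\begin{document}
\title{Order-Optimal $\Lambda$-Positive Spanning Sets for Direct Search under Bound and Linearly Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roberts and Royer measure the quality of a feasible polling set by a constant $\Lambda$, and bound the cost of direct search with $p$ directions by $\bigO(p\Lambda^2\epsilon^{-2})$ evaluations. We determine how small $\Lambda$ can be. Consider $q$ linearly independent constraints in $\R^n$ with condition number at most $\kappa$, of which $r$ are two-sided. For $4n\le p\le 2^{q/3}$ directions no longer than the stepsize, the best worst-case constant has order
\[
\sqrt{\frac{n}{\ln(p/n)}}+\kappa\sqrt{\frac{q}{\ln(p/q)}}+\frac{r}{\ln(p/r)}.
\]
For $n$ one-sided constraints, an explicit set of $3n$ directions lowers the known constant from $\kappa n$ to $3\kappa\sqrt n$. For bound constraints, no construction brings the worst-case value of $p\Lambda^2$ below order $n^3$.

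We then show that $p\Lambda^2$ can overstate the true cost. With the polling sets of Roberts and Royer, direct search needs only $\bigO(n^2\kappa^2\epsilon^{-2})$ evaluations, a factor $n$ fewer than they proved, with no bound on the gradient. This order is attained on convex objectives. Replacing the generators of the constraint cone by any other fixed set of unit vectors cannot bring it below order $\min\{n^2\kappa^2,2^{n/3}\}\epsilon^{-2}$.
\end{abstract}

\section{Introduction}

A direct-search method minimizes a function without derivatives by testing a finite \emph{polling set} of displacements around its current iterate~\cite{KLT03}. Its complexity bounds reflect a compromise between the size of that set and how well it represents all possible displacements~\cite{Vicente}. Without constraints, this compromise is well understood. The best cosine measure of $p\ge2n$ directions in $\R^n$ has order $\min\{1,\sqrt{\ln(p/n)/n}\}$~\cite{BF,CP,Gluskin}, and the coordinate directions optimize the resulting evaluation bound, which is $\bigO(n^2\epsilon^{-2})$~\cite{DVZ}.

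Under linear constraints, the classical approach polls the generators of an approximate tangent cone~\cite{KLT06,LT}. Gratton et al.~\cite{GRVZ} derived complexity bounds for it, including $\bigO(n^2\epsilon^{-2})$ evaluations for bound constraints, with constants that depend on a bound on the gradient. Roberts and Royer~\cite{RR} removed that assumption by introducing \emph{$\Lambda$-positive spanning sets} ($\Lambda$-PSSs). These must express every short feasible displacement with nonnegative coefficients that sum to at most $\Lambda$. Their sets of $2n$ directions achieve $\Lambda\le n$ for bounds, and $\Lambda\le q\kappa+\sqrt{n-q}$ for $q$ independent inequalities with condition number $\kappa$. The resulting evaluation bounds are cubic in $n$. They suggest that the growth of $\Lambda$ from $\sqrt n$ to $n$ is unavoidable for bounds, but prove no lower bound over all polling sets. Subsequent work of Li, Condat and Richt\'arik~\cite{LCR} dispenses with the covering requirement in another setting, namely convex objectives over the convex hull of given points.

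Geometrically, a $\Lambda$-PSS describes a polytope $P$ with $P\subseteq K\subseteq\Lambda P$, where $K$ is the set of short feasible displacements. For symmetric bodies, Barvinok~\cite{Barvinok} showed that the rate for the ball can be matched up to a logarithmic factor. For bodies centered at their barycenter, Huang and Rudelson~\cite{HR} constructed examples that require $\Lambda$ of order $n/\ln p$ when $Cn^2\le p\le e^{n/C}$. Neither result answers the question for polling sets. Here the center of dilation is the iterate, which may lie on or near the boundary, and the body is a ball cut by a few independent constraints.

In this paper, we find the optimal order of $\Lambda$ as a joint function of the dimension, the numbers of one-sided and two-sided constraints, their conditioning, and the number $p$ of directions, for $4n\le p\le2^{q/3}$. The constant of~\cite{RR} has optimal order for bounds, whereas the term $q\kappa$ for inequalities can be divided by $\sqrt q$. The linear dependence on $\kappa$ persists even with exponentially many directions. We also determine the actual worst-case cost of the method of~\cite{RR}, which is quadratic in $n$ for both kinds of constraints. For bounds, this rate cannot be obtained from any uniform estimate of $p\Lambda^2$. Our lower bounds on $\Lambda$ cover arbitrary polling sets. Our lower bounds on evaluations cover a specified family of polling rules, and are not claims about all derivative-free algorithms.

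Section~\ref{sec:background} fixes the setting and states the main theorem. Section~\ref{sec:upper} gives the constructions, and Section~\ref{sec:lower} the matching lower bounds. Evaluation complexity is the subject of Section~\ref{sec:wcc}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,\alpha)$ for a closed ball, and $\B$ for the unit ball of the space at hand. Inequalities and minima between vectors are componentwise, and $\one_S$ is the indicator vector of an index set $S$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Independent constraints and direct search}
\label{sec:background}

We consider the minimization of $f$ over a closed convex set $\Omega\subseteq\R^n$, starting from $x_0\in\Omega$.

\begin{assumption}\label{ass:f}
The function $f$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf_\Omega f\le\Delta$, where $L,\Delta>0$.
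\end{assumption}

For integers $0\le r\le q\le n$ and for $\kappa\ge1$, let $\cP(n,q,r,\kappa)$ be the class of sets
\begin{equation}\label{eq:omega}
\Omega=\{x\in\R^n: b^L\le A^Tx\le b^U\},\qquad A=[a_1\ \cdots\ a_q],
\end{equation}
where $A$ has rank $q$ and condition number at most $\kappa$, the bounds satisfy $-\infty\le b_i^L<b_i^U\le\infty$, and at most $r$ indices have both bounds finite. Bound constraints correspond to $A=I$, and one-sided inequalities to $r=0$. The quality of a polling set is a local notion. Our constructions therefore apply to any polyhedron that agrees with a set~\eqref{eq:omega} on the polling ball, as in~\cite[Assumption 5.5]{RR}.

\subsection{Direct-search algorithm}

Algorithm~\ref{alg:ds} is the method of~\cite[Algorithm 2]{RR}. Progress is measured by
\[
\chi(x):=\max\{-\nabla f(x)^Tv : x+v\in\Omega,\ \|v\|\le1\},
\]
which is denoted by $\pi(x)$ in that reference.

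\begin{algorithm}[ht]
\caption{Feasible direct search.}\label{alg:ds}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $0<\alpha_0\le\alpha_{\max}$, $\sigma>0$, $0<\gdec<1<\ginc$.
\For{$k=0,1,\dots$}
\State Choose a finite set $\D_k\subset\R^n$.
\If{some $d\in\D_k$ has $x_k+d\in\Omega$ and $f(x_k+d)<f(x_k)-\frac\sigma2\alpha_k^2$}
\State $x_{k+1}=x_k+d$ and $\alpha_{k+1}=\min\{\ginc\alpha_k,\alpha_{\max}\}$ \Comment{successful}
\Else
\State $x_{k+1}=x_k$ and $\alpha_{k+1}=\gdec\alpha_k$ \Comment{unsuccessful}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Polling set quality}

For a finite set $\D$, define the \emph{cost} of a vector $v$ by
\[
\omega_\D(v):=\inf\Big\{\sum_{d\in\D}c_d : v=\sum_{d\in\D}c_d\,d,\ c_d\ge0\Big\}\in[0,\infty].
\]
The cost is subadditive and positively homogeneous. It is at most $\Lambda$ exactly on $\Lambda\conv(\D\cup\{0\})$.

\begin{definition}[{\cite[Definition 4.4]{RR}}]\label{def:pss}
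Let $x\in\Omega$, $\alpha>0$ and $K=(\Omega-x)\cap\alpha\B$. A finite set $\D\subseteq K$ is a \emph{$\Lambda$-PSS for $B(x,\alpha)\cap\Omega$} if $\omega_\D(v)\le\Lambda$ for every $v\in K$.
\end{definition}

We have built the normalization $\|d\|\le\alpha$ into the definition. Roberts and Royer allow $\|d\|\le d_{\max}\alpha$. When $d_{\max}\ge1$, dividing the directions by $d_{\max}$ shows that our lower bounds hold for $d_{\max}\Lambda$. Note also that $\Lambda\ge1$ whenever $K\ne\{0\}$, as a longest vector of $K$ shows.

The constructions of~\cite{RR} for bounds and for inequalities have a common form. Let $M=A(A^TA)^{-1}$ have columns $\hat d_1,\dots,\hat d_q$, and let $u_1,\dots,u_{n-q}$ be an orthonormal basis of $\ker A^T$. The \emph{generator set} of~\eqref{eq:omega} at $(x,\alpha)$ consists of the nonzero vectors in
\begin{equation}\label{eq:gen}
\{\tau_i^+\hat d_i,\ -\tau_i^-\hat d_i : 1\le i\le q\}\cup\{\pm\alpha u_j:1\le j\le n-q\},
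\end{equation}
where
\[
\tau_i^+=\min\{\alpha/\|\hat d_i\|,\ b_i^U-a_i^Tx\},\qquad
\tau_i^-=\min\{\alpha/\|\hat d_i\|,\ a_i^Tx-b_i^L\}.
\]
These are at most $2n$ vectors, and they lie in $K$ because $A^TM=I$.

We compare this choice with the best possible one. Let $\Lambda^*(n,q,r,\kappa;p)$ be the infimum of all $\Lambda$ such that a $\Lambda$-PSS with at most $p$ directions exists for every $\Omega\in\cP(n,q,r,\kappa)$, every $x\in\Omega$ and every $\alpha>0$. For $p\ge4n$, set
\[
\nu(0):=0,\qquad \nu(j):=\max\Big\{1,\frac{j}{\ln(p/j)}\Big\}\quad(1\le j\le n).
\]
The function $\nu$ is nondecreasing.

\begin{theorem}\label{thm:main}
Let $0\le r\le q\le n$, $\kappa\ge1$ and $p\ge4n$, and put
\[
\Phi:=\sqrt{\nu(n)}+\kappa\sqrt{\nu(q)}+\nu(r).
\]
\begin{enumerate}
\item[(a)] We have $\Lambda^*(n,q,r,\kappa;p)\le C\Phi$.
\item[(b)] If $p\le2^{q/3}$ or $\kappa=1$, then $\Lambda^*(n,q,r,\kappa;p)\ge c\Phi$.
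\end{enumerate}
\end{theorem}

\section{Constructing a $\Lambda$-PSS of optimal order}
\label{sec:upper}

Each generator in~\eqref{eq:gen} changes a single constraint value. The next example shows that this is wasteful when many slacks are small.

\begin{example}\label{ex:orthant}
Take $\Omega=\{x: x_i\le n^{-1/2}\text{ for all }i\}$, $x=0$ and $\alpha=1$. The generator set consists of the vectors $n^{-1/2}e_i$ and $-e_i$. The displacement to the vertex has unit norm and cost $n$, although the constraints are orthogonal.
\end{example}

We will split a displacement into two parts. The first fits in the largest symmetric box allowed by the slacks, and is represented by dense directions. The second has known signs, and is represented by sparse directions. In both cases $\rho\ge1$ is an oversampling ratio, and we write
\[
\psi(m,\rho):=1+\frac{m}{\ln(e\rho)}.
\]

\subsection{The symmetric part}

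We use the $\varepsilon$-net theorem for half-spaces. Its application to polytope approximation follows Nasz\'odi~\cite{Naszodi}.

\begin{lemma}[\cite{BEHW,HW}]\label{lem:net}
Let $\mu$ be a Borel probability measure on $\R^m$ and let $0<\eta\le\frac12$. Some set of at most $Cm\eta^{-1}\ln(1/\eta)$ points in the support of $\mu$ meets every closed half-space of measure at least $\eta$.
\end{lemma}

Our measure combines a Gaussian with the squared cosine density, which is known in statistics for minimizing Fisher information on an interval. We bound the measure of half-spaces through the Hellinger affinity, as in Le Cam's two-point method.

\begin{lemma}\label{lem:sym}
Let $s\in[0,\infty]^m$ and $W=\{y\in\B:|y_i|\le s_i\text{ for all }i\}$.
\begin{enumerate}
\item[(a)] There is an explicit set $\D\subseteq W$ of at most $2m$ vectors with $\omega_\D\le2\sqrt m$ on $W$.
\item[(b)] For every $\rho\ge1$, there is a set $\D\subseteq W$ of at most $2\rho m$ vectors with $\omega_\D\le C\sqrt{\psi(m,\rho)}$ on $W$.
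\end{enumerate}
\end{lemma}

\begin{proof}
Coordinates with $s_i=0$ can be removed, and replacing $s_i$ by $\min\{s_i,1\}$ does not change $W$. We may thus assume $0<s_i\le1$.

(a) Put $t_i=\min\{s_i,m^{-1/2}\}$ and $T=\diag(t)$. The Hartley matrix, with entries
\[
H_{ij}=m^{-1/2}\big(\cos(2\pi ij/m)+\sin(2\pi ij/m)\big),
\]
is orthogonal and satisfies $|H_{ij}|\le\sqrt{2/m}$. Let $\D=\{\pm h_1,\dots,\pm h_m\}$, where $h_j=\sqrt{m/2}\,THe_j$. The $i$th entry of $h_j$ has magnitude at most $t_i$, so $\D\subseteq W$.

Given $y\in W$, put $z=T^{-1}y$. Then $z_i^2\le1+my_i^2$, and hence $\|z\|^2\le2m$. From $y=\sqrt{2/m}\sum_j(H^Tz)_jh_j$ we obtain
\[
\omega_\D(y)\le\sqrt{2/m}\,\|H^Tz\|_1\le\sqrt2\,\|z\|\le2\sqrt m.
\]

(b) Let $\mu$ have the product density $\varphi(x)=\prod_i\varphi_i(x_i)$, where
\[
\varphi_i(t)=Z_i^{-1}\cos^2\Big(\frac{\pi t}{2s_i}\Big)e^{-mt^2/2}\quad\text{for }|t|\le s_i,
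\]
$\varphi_i$ vanishes elsewhere, and $Z_i$ normalizes the integral. Pairing $t$ with $s_i-t$ shows that $\int_0^{s_i}\cos(\pi t/s_i)e^{-mt^2/2}\,dt\ge0$. Therefore
\begin{equation}\label{eq:Z}
Z_i\ge\frac12\int_{-s_i}^{s_i}e^{-mt^2/2}\,dt.
\end{equation}

We first estimate the overlap between $\varphi_i$ and its reflection about a point $z_i$ with $|z_i|\le s_i/\pi$. Write $\zeta=\pi/(2s_i)$. For $|t|\le s_i$,
\[
\sqrt{\varphi_i(z_i+t)\varphi_i(z_i-t)}\ge Z_i^{-1}e^{-m(z_i^2+t^2)/2}\big(\cos^2\zeta t-\sin^2\zeta z_i\big).
\]
Indeed, equality holds for $|t|\le s_i-|z_i|$ by the product formula for cosines, and the right-hand side is nonpositive for the remaining $t$. Integrating and using~\eqref{eq:Z} gives
\begin{equation}\label{eq:aff}
\int\sqrt{\varphi_i(z_i+t)\varphi_i(z_i-t)}\,dt
\ge e^{-mz_i^2/2}\cos\frac{\pi z_i}{s_i}
\ge\exp\Big(-\frac{mz_i^2}{2}-\frac{\pi^2z_i^2}{s_i^2}\Big),
\end{equation}
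because $\cos u\ge e^{-u^2}$ for $|u|\le1$.

Now fix $\ell\in[1,m]$ and put $\delta=\sqrt{\ell/(22m)}<1/\pi$. Let $z\in\delta W$, and let $F=\{x:g^Tx\ge g^Tz\}$ with $g\ne0$. Since $\|z\|\le\delta$ and $|z_i|\le\delta s_i$, multiplying the bounds~\eqref{eq:aff} yields
\[
e^{-11\delta^2m}\le\int_{\R^m}\sqrt{\varphi(z+x)\varphi(z-x)}\,dx
=2\int_{g^Tx\ge0}\sqrt{\varphi(z+x)\varphi(z-x)}\,dx\le2\sqrt{\mu(F)}.
\]
The equality holds because the integrand is even, and the last step is the Cauchy--Schwarz inequality. Thus $\mu(F)\ge e^{-\ell}/4$.

Next we truncate $\mu$. The density $\varphi_i$ is the $N(0,1/m)$ density multiplied by a nonincreasing function of $|t|$. By Chebyshev's association inequality, $\int e^{mt^2/4}\varphi_i(t)\,dt$ is at most its Gaussian value $\sqrt2$. Markov's inequality then gives
\[
\mu(\R^m\setminus4\B)\le2^{m/2}e^{-4m}\le e^{-m}/8\le e^{-\ell}/8.
\]
So $\mu$ conditioned on $4\B$ is supported in $4W$, and gives mass at least $e^{-\ell}/8$ to each half-space $F$ as above.

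By Lemma~\ref{lem:net}, some set $N\subseteq4W$ of at most $C_1me^{2\ell}$ points meets all these half-spaces, where $C_1$ is absolute. No point of $\delta W$ can then be strictly separated from $N$, which means that $\delta W\subseteq\conv N$. The set $\D=N/4\subseteq W$ satisfies $\omega_\D\le4/\delta\le19\sqrt{m/\ell}$ on $W$.

Finally, if $\rho$ exceeds a suitable absolute constant, then $\frac12\ln(2\rho/C_1)\ge\max\{1,\frac14\ln(e\rho)\}$, and the choice $\ell=\min\{m,\frac12\ln(2\rho/C_1)\}$ proves the claim. For smaller $\rho$, the claim follows from~(a).
\end{proof}

\subsection{The part with known signs}

For the second part, we tabulate directions within small blocks of coordinates, in the spirit of the ``four Russians'' technique.

\begin{lemma}\label{lem:pos}
Let $w\in[0,\infty]^m$ and $Q=\{y\in\R^m:0\le y\le w\}$.
\begin{enumerate}
\item[(a)] The set $\D=\{\min\{w_i,1\}e_i:1\le i\le m\}\subseteq Q\cap\B$ satisfies
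\[
\omega_\D(y)\le\sqrt m\,\|y\|+|\{i:w_i<\infty\}|\qquad\text{for all }y\in Q.
\]
\item[(b)] For every $\rho\ge1$, there is a set $\D\subseteq Q\cap\B$ of at most $\rho m$ vectors such that
\[
\omega_\D(y)\le C\sqrt{\psi(m,\rho)}\,\|y\|+C\psi(m,\rho)\qquad\text{for all }y\in Q.
\]
The second term can be omitted when every $w_i$ is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
We may discard the coordinates with $w_i=0$. In~(a), the $i$th coefficient is $\max\{y_i,y_i/w_i\}$. It equals $y_i$ if $w_i=\infty$, and is at most $y_i+1$ otherwise. This proves~(a), and also~(b) for $\rho<10$.

For $\rho\ge10$, let $k=\lfloor\log_{10}\rho\rfloor$. Partition the coordinates into $\lceil m/k\rceil\le C\psi(m,\rho)$ blocks of size at most $k$. On a block $J$, consider the norm
\[
\|y\|_J=\max\Big\{\|y\|,\ \max_{i\in J}|y_i|/w_i\Big\},\qquad y\in\R^J,
\]
with unit ball $U$. By the usual volume argument, a maximal $\frac12$-separated subset $N$ of $U$ has at most $5^k$ points. It satisfies $U\subseteq N+\frac12U$, and hence $\frac12U\subseteq\conv N$.

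Let $\D_J$ consist of the vertices of the boxes $[0,z^+]$ for $z\in N$, where $z^+$ is the positive part of $z$. These are at most $10^k\le\rho$ vectors of $Q\cap\B$. Suppose that $y\ge0$ and $\|y\|_J\le\frac12$, and write $y$ as a convex combination $\sum_{z\in N}\lambda_zz$. Then $0\le y\le\sum_z\lambda_zz^+$, so $y=\sum_z\lambda_z\Theta z^+$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. It follows that $y\in\conv\D_J$. By homogeneity, $\omega_{\D_J}(y)\le2\|y\|_J$ for all nonnegative $y\in\R^J$.

Take $\D=\bigcup_J\D_J$. For $y\in Q$, the restriction $y_J$ satisfies $\|y_J\|_J\le\|y_J\|+1$, and $\|y_J\|_J=\|y_J\|$ if all $w_i$ are infinite. Summing over the blocks and using $\sum_J\|y_J\|\le\sqrt{\lceil m/k\rceil}\,\|y\|$ completes the proof.
\end{proof}

\subsection{Assembling the polling set}

We begin with the explicit construction.

\begin{theorem}\label{thm:explicit}
For every $\Omega\in\cP(n,q,r,\kappa)$, $x\in\Omega$ and $\alpha>0$, there is an explicit $\Lambda$-PSS for $B(x,\alpha)\cap\Omega$ with at most $2n+q$ directions and
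\[
\Lambda=3\kappa\sqrt q+r+\sqrt{n-q}.
\]
\end{theorem}

\begin{proof}
After a translation and rescalings, we may assume that $x=0$, $\alpha=1$, and the singular values of $A$ lie in $[1,\kappa]$. Then $\|M\|\le1$. After permuting the columns of $A$ and changing their signs, we may also assume that
\[
K=\{v\in\B:-s\le A^Tv\le w\},\qquad 0\le s\le w,\qquad w_i=\infty\ \text{ for }i>r.
\]
Let $W,Q\subseteq\R^q$ be as in Lemmas~\ref{lem:sym} and~\ref{lem:pos}. The sets $MW$, $M(Q\cap\B)$ and $\B\cap\ker A^T$ are all contained in $K$.

Given $v\in K$, put $y=A^Tv$, $y'=\min\{y,s\}$ and $y''=y-y'$. The entries of $y'$ and $y''$ are no larger in magnitude than those of $y$, and $\|y\|\le\kappa$. Since $MA^T$ is the orthogonal projector onto the range of $A$, we have
\begin{equation}\label{eq:split}
v=My'+My''+v_0,\qquad y'\in\kappa W,\quad y''\in Q\cap\kappa\B,\quad v_0\in\B\cap\ker A^T.
\end{equation}
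Let $\D$ consist of the vectors $\pm u_j$ and the images under $M$ of the sets in Lemmas~\ref{lem:sym}(a) and~\ref{lem:pos}(a). It has at most $2(n-q)+3q$ elements. The three terms in~\eqref{eq:split} have costs at most $2\kappa\sqrt q$, $\kappa\sqrt q+r$ and $\sqrt{n-q}$, respectively.
\end{proof}

In Example~\ref{ex:orthant}, this construction reduces $\Lambda$ from $n$ to at most $3\sqrt n$. The general upper bound uses the same decomposition with more directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start from~\eqref{eq:split}, and split $y''$ further into its first $r$ and last $q-r$ coordinates. Parts of dimension zero are omitted. Set
\[
\rho_0=\frac{p}{4n},\qquad \rho_1=\frac{p(n+2q)}{12nq},\qquad \rho_2=\frac{p}{4r},
\]
all of which are at least $1$. Apply Lemma~\ref{lem:sym}(b) to $\B\cap\ker A^T$ with ratio $\rho_0$, and to $W$ with ratio $\rho_1$. Apply Lemma~\ref{lem:pos}(b) to the last $q-r$ coordinates with ratio $\rho_1$, and to the first $r$ with ratio $\rho_2$. Mapping the last three sets by $M$, we obtain at most
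\[
2\rho_0(n-q)+3\rho_1q+\rho_2r\le p
\]
directions of $K$.

We have $p/n\le12\rho_0$, $p/q\le12\rho_1$ and $p/r\le12\rho_2$, while $\ln(12\rho)\le3\ln(e\rho)$ for $\rho\ge1$. The four parts of $v$ therefore have costs at most
\[
C\sqrt{\nu(n)},\qquad C\kappa\sqrt{\nu(q)},\qquad C\kappa\sqrt{\nu(q)},\qquad C\kappa\sqrt{\nu(r)}+C\nu(r).
\]
As $\nu(r)\le\nu(q)$, their sum is at most $C\Phi$.
\end{proof}

\section{Lower bounds on $\Lambda$}
\label{sec:lower}

At a vertex, a displacement along a face can only be assembled from directions that lie in that face. A direction that leaves many constraints lies in very few faces. We will use this to show that some face must be represented largely by directions that leave few constraints.

\subsection{A counting lemma}

Call $S\subseteq\{1,\dots,2m\}$ a \emph{transversal} if it contains exactly one of $i$ and $i+m$ for each $i\le m$.

\begin{lemma}\label{lem:count}
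Let $y_1,\dots,y_p\in\R^{2m}$ be nonnegative vectors, where $p\ge2m$, and put
\begin{equation}\label{eq:k}
k=\min\{2\log_2(2p/m),\ \log_2(2p)\}.
\end{equation}
There is a transversal $S$ such that every representation $\one_S=\sum_ic_iy_i$ with $c_i\ge0$ satisfies
\[
\sum_{i:\,|\supp y_i|\le k}c_i\|y_i\|_1\ge\frac m2.
\]
\end{lemma}

\begin{proof}
Let $j_i=|\supp y_i|$, and call $y_i$ \emph{dense} if $j_i2^{-j_i}\le m/(2p)$. Draw a transversal $S$ uniformly at random. It contains $\supp y_i$ with probability at most $2^{-j_i}$. Let $R$ be the union of those supports of dense vectors that are contained in $S$. Then
\[
\mathbb E|R|\le\sum_{y_i\text{ dense}}j_i2^{-j_i}\le\frac m2,
\]
so we can fix $S$ with $|R|\le m/2$.

Consider a representation of $\one_S$. By nonnegativity, $c_i>0$ implies $\supp y_i\subseteq S$. The coordinates in $S\setminus R$ thus receive nothing from dense vectors. There are at least $m/2$ such coordinates, so the vectors that are not dense contribute at least $m/2$ to $\sum_ic_i\|y_i\|_1$.

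It remains to check that $j_i\le k$ when $c_i>0$ and $y_i$ is not dense. In that case $j_i\le m$ and $2^{j_i}<2pj_i/m$, whence $j_i<\log_2(2p)$. If $j_i\ge4$, then $j_i\le2^{j_i/2}$, and the same inequality gives $j_i<2\log_2(2p/m)$. This last bound also holds for $j_i\le3$, because $p\ge2m$.
\end{proof}

A set with fewer than $p$ directions can be padded with zero vectors, and we do so below without comment.

\subsection{Bound constraints}

\begin{theorem}\label{thm:box}
Let $2\le2m\le n$, $p\ge2m$ and $\Omega=[0,m^{-1/2}]^{2m}\times\R^{n-2m}$. Every $\Lambda$-PSS for $B(0,1)\cap\Omega$ with at most $p$ directions has
\[
\Lambda\ge\frac{m}{4\log_2(2p/m)}.
\]
\end{theorem}

\begin{proof}
Let $d_1,\dots,d_p$ be the directions, and let $y_i\in[0,1]^{2m}$ consist of the first $2m$ coordinates of $\sqrt m\,d_i$. Take $S$ and $k$ from Lemma~\ref{lem:count}. The unit vector $m^{-1/2}\one_S$ is feasible, so it equals $\sum_ic_id_i$ for some $c_i\ge0$ with sum at most $\Lambda$. Hence $\one_S=\sum_ic_iy_i$. A vector $y_i$ with at most $k$ nonzero entries has $\|y_i\|_1\le k$, and the lemma gives $k\Lambda\ge m/2$.
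\end{proof}

The following consequence confirms the suggestion of Roberts and Royer for bound constraints.

\begin{corollary}\label{cor:box}
For bound constraints in $\R^n$ and $p\ge4n$, the best worst-case value of $\Lambda$ has order $\max\{1,n/\ln(p/n)\}$. For any $p$, if a $\Lambda$-PSS with at most $p$ directions exists for all boxes, points and stepsizes, then $p\Lambda^2\ge cn^3$.
\end{corollary}

\begin{proof}
The case $n=1$ is trivial. The upper bound is Theorem~\ref{thm:main}(a) with $q=r=n$ and $\kappa=1$. The lower bound follows from $\Lambda\ge1$ and Theorem~\ref{thm:box} with $m=\lfloor n/2\rfloor$. For $p\ge4n$, we deduce
\[
p\Lambda^2\ge cn^3\,\frac{p/n}{\ln^2(p/n)}\ge cn^3.
\]
For $p<4n$, the bound for $4n$ directions gives $\Lambda\ge cn$, and spanning $\R^n$ requires $p\ge n$.
\end{proof}

\subsection{Independent linear inequalities}

In a small box, sparse directions are short because they meet the opposite bound. We now build a cone in which they are inefficient because of conditioning. For $m\ge2$, let
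\[
E=\{y\in\R^{2m}: y_1+y_{m+1}=y_2+y_{m+2}=\dots=y_m+y_{2m}\},
\]
let $P$ be the orthogonal projector onto $E$, and define
\begin{equation}\label{eq:cone}
A_\kappa=\kappa P+(I-P),\qquad \cC_\kappa=\{v\in\R^{2m}:A_\kappa v\ge0\}.
\end{equation}
The matrix $A_\kappa$ is symmetric and has condition number $\kappa$. Although $\cC_\kappa$ has only $2m$ extreme rays, its section by $E$ is a cone over an $m$-dimensional cube. The $2^m$ extreme rays of this section are spanned by the indicators of the transversals.

The space $E^\perp$ consists of the vectors $(z,z)$ with $\sum_iz_i=0$. Therefore
\begin{equation}\label{eq:proj}
\|(I-P)y\|^2=\frac12\Big(\|z\|^2-\frac1m\Big(\sum_iz_i\Big)^2\Big),\qquad\text{where }z_i=y_i+y_{i+m}.
\end{equation}
In particular, all columns of $A_\kappa$ have the same norm, so normalizing the constraints leaves the condition number unchanged.

\begin{theorem}\label{thm:cone}
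Let $1\le q\le n$, $\kappa\ge1$ and $4q\le p\le2^{q/3}$. Put $m=\lfloor q/2\rfloor$ and
\[
\Omega=\cC_\kappa\times\R_{\ge0}^{\,q-2m}\times\R^{n-q}\in\cP(n,q,0,\kappa).
\]
Every $\Lambda$-PSS for $B(0,1)\cap\Omega$ with at most $p$ directions has
\[
\Lambda\ge\frac{\kappa}{12}\sqrt{\frac{m}{\log_2(2p/m)}}.
\]
\end{theorem}

\begin{proof}
The inequality $4q\le2^{q/3}$ forces $q\ge19$, so $m\ge9$. The quantity~\eqref{eq:k} thus satisfies
\[
k\le1+\frac{2m+1}{3}\le\frac{7m}{8}.
\]
Let $d_i'$ consist of the first $2m$ coordinates of the $i$th direction, and put $y_i=A_\kappa d_i'\ge0$. Then $\|(I-P)y_i\|=\|(I-P)d_i'\|\le1$.

Suppose that $y_i$ has at most $k$ nonzero entries. So does the associated vector $z\ge0$ in~\eqref{eq:proj}, and thus $\|z\|_1^2\le k\|z\|^2$. Hence
\[
1\ge\frac12\Big(1-\frac km\Big)\|z\|^2\ge\frac{\|z\|^2}{16},
\]
which gives $\|y_i\|_1=\|z\|_1\le4\sqrt k$.

Take $S$ from Lemma~\ref{lem:count}. Since $\one_S\in E$, we have $A_\kappa\one_S=\kappa\one_S$, so the unit vector $m^{-1/2}\one_S$ is feasible. Represent it with coefficients $c_i\ge0$ of sum at most $\Lambda$, and apply $A_\kappa$ to the first $2m$ coordinates. This yields $\one_S=\sum_i(\sqrt m\,c_i/\kappa)y_i$. By the lemma,
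\[
\frac{\sqrt m}{\kappa}\,\Lambda\cdot4\sqrt k\ge\frac m2.
\]
The result follows from $k\le2\log_2(2p/m)$ and $8\sqrt2<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It suffices to bound $\Lambda^*$ below by a constant multiple of each term of $\Phi$. Recall that $\Lambda^*\ge1$.

If no constraint meets the polling ball, then $K=\B$ after scaling. It is known that if $\D\subseteq\B$ has at most $p$ points, $p\ge2n$, and $\B\subseteq\Lambda\conv\D$, then $\Lambda\ge c\sqrt{n/\ln(p/n)}$~\cite{BF,CP,Gluskin}. The convex hull of a positive spanning set contains the origin, so $\Lambda^*\ge c\sqrt{\nu(n)}$.

For $r\ge2$, Theorem~\ref{thm:box} with $m=\lfloor r/2\rfloor\ge r/3$ gives $\Lambda^*\ge c\nu(r)$. For $r\le1$ this bound is trivial.

Finally, $\Lambda^*\ge c\kappa\sqrt{\nu(q)}$ follows from Theorem~\ref{thm:cone} when $p\le2^{q/3}$, and from $\nu(q)\le\nu(n)$ when $\kappa=1$.
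\end{proof}

Some exponential restriction on $p$ is needed for the term in $\kappa$. To see this, take $\alpha=1$ and intersect $K$ with a cube inscribed in the unit ball of the range of $A$. The resulting polytope has at most $\binom{4q}{q}$ vertices. Together with the vectors $\pm u_j$, they give $\Lambda\le\sqrt q+\sqrt{n-q}$ for every $\kappa$.

\section{Complexity of direct search with generator sets}
\label{sec:wcc}

By Corollary~\ref{cor:box}, better polling sets cannot turn the estimate $\bigO(p\Lambda^2\epsilon^{-2})$ of~\cite[Theorem 4.7]{RR} into a uniform subcubic bound for boxes. We now show that the generator sets already achieve a quadratic bound, and that this bound is tight. Throughout, we write
\[
N_\epsilon:=\frac{\Delta(L+\sigma)^2}{\sigma\epsilon^2},\qquad
\theta:=\frac{\ln\ginc}{\ln(1/\gdec)},\qquad
\Gamma:=\sqrt{\kappa^2q+n-q}.
\]
Note that $\Gamma$ is nondecreasing in $q$, and that $n\le\Gamma^2\le\kappa^2n$.

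\subsection{Upper bound}

The analysis of~\cite{RR} shrinks a unit displacement to length $\alpha$, represents it, and scales back. This multiplies the cost of the truncated directions by $1/\alpha$. However, a feasible displacement never needs a coefficient above $1$ on a truncated direction, whatever its length.

\begin{lemma}\label{lem:twoscale}
Let $\D$ be the generator set of $\Omega\in\cP(n,q,q,\kappa)$ at $(x,\alpha)$. For every $v$ with $x+v\in\Omega$,
\[
\omega_\D(v)\le\Gamma\,\frac{\|v\|}{\alpha}+q.
\]
\end{lemma}

\begin{proof}
Put $y=A^Tv$ and write $v=v_1+v_0$, where $v_1=\sum_iy_i\hat d_i$ and $v_0\in\ker A^T$ are orthogonal. If $y_i>0$, feasibility gives $y_i\le b_i^U-a_i^Tx$. So $\tau_i^+>0$, and the coefficient of $\tau_i^+\hat d_i$ is
\[
\frac{y_i}{\tau_i^+}=\max\Big\{\frac{y_i\|\hat d_i\|}{\alpha},\ \frac{y_i}{b_i^U-a_i^Tx}\Big\}\le\frac{|y_i|\,\|\hat d_i\|}{\alpha}+1.
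\]
The case $y_i<0$ is symmetric. Moreover,
\[
\sum_i|y_i|\,\|\hat d_i\|\le\sqrt q\,\|M\|\,\|A^Tv_1\|\le\kappa\sqrt q\,\|v_1\|,
\]
and $v_0$ has cost at most $\sqrt{n-q}\,\|v_0\|/\alpha$. Adding these bounds and applying the Cauchy--Schwarz inequality proves the claim.
\end{proof}

The next assumption covers both settings analyzed in~\cite[Sections 5.1 and 5.2]{RR}. For bounds, take $\Omega_k=\Omega$. For a polyhedron with independent nearly active constraints, let $\Omega_k$ be defined by the inequalities whose hyperplanes meet $B(x_k,\alpha_k)$.

\begin{assumption}\label{ass:poll}
For every $k$, there is a set $\Omega_k\in\cP(n,q_k,q_k,\kappa)$ with $q_k\le q$ and
\[
\Omega_k\cap B(x_k,\alpha_k)\subseteq\Omega\subseteq\Omega_k,
\]
such that $\D_k$ is the generator set of $\Omega_k$ at $(x_k,\alpha_k)$.
\end{assumption}

\begin{theorem}\label{thm:wcc}
Let Assumptions~\ref{ass:f} and~\ref{ass:poll} hold, and let $0<\epsilon\le(L+\sigma)\min\{1,\alpha_0\}$. Then Algorithm~\ref{alg:ds} reaches $\chi(x_k)\le\epsilon$ within
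\[
\frac{2(1+\theta)}{\gdec^2}\,\Gamma^2N_\epsilon+\frac{1}{\ln(1/\gdec)}\ln\frac{\alpha_0(L+\sigma)\Gamma}{\gdec\,\epsilon}
\]
iterations, each of which uses at most $2n$ evaluations.
\end{theorem}

\begin{proof}
At an unsuccessful iteration, every $d\in\D_k$ is feasible and satisfies
\[
-\tfrac\sigma2\alpha_k^2\le f(x_k+d)-f(x_k)\le\nabla f(x_k)^Td+\tfrac L2\alpha_k^2.
\]
A displacement attaining $\chi(x_k)$ has norm at most $1$ and is feasible for $\Omega_k$. Lemma~\ref{lem:twoscale} therefore gives
\begin{equation}\label{eq:chi}
\chi(x_k)\le\frac{L+\sigma}{2}\big(\Gamma\alpha_k+q\alpha_k^2\big).
\end{equation}
Put $a=\epsilon/((L+\sigma)\Gamma)$, so that $a\le\alpha_0$ and $\Gamma a\le1$. If $\alpha_k\le a$, then $q\alpha_k^2\le(\Gamma\alpha_k)^2\le\Gamma\alpha_k$, and~\eqref{eq:chi} yields $\chi(x_k)\le\epsilon$.

We conclude with the standard counting argument~\cite{Vicente}. Suppose that $\chi(x_k)>\epsilon$ for all $k<\bar k$, and let $n_s$ and $n_u$ count the successful and unsuccessful iterations among these. The stepsize only decreases when it exceeds $a$, so $\alpha_k\ge\gdec a$ for $k\le\bar k$. Sufficient decrease then gives
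\[
n_s\le\frac{2\Delta}{\sigma\gdec^2a^2}=\frac{2\Gamma^2N_\epsilon}{\gdec^2}.
\]
From $\gdec a\le\alpha_{\bar k}\le\alpha_0\ginc^{n_s}\gdec^{n_u}$ we get
\[
n_u\le\theta n_s+\frac{\ln(\alpha_0/(\gdec a))}{\ln(1/\gdec)}.
\]
The sum of these two bounds is the stated one.
\end{proof}

For fixed $L$, $\Delta$ and algorithmic parameters, the evaluation bound is $\bigO(n(\kappa^2q+n)\epsilon^{-2})$. The bound obtained from~\cite[Theorem 5.8]{RR} is $\bigO(n(\kappa^2q^2+n)\epsilon^{-2})$. For boxes, we recover the order $n^2\epsilon^{-2}$ of~\cite{GRVZ} without assuming a bounded gradient.

\subsection{Lower bound}

One poor poll need not be expensive, since the stepsize then shrinks geometrically. To make the loss recur, we add a free variable with a small slope. Successes in that variable keep the stepsize just too large for every other direction.

\begin{lemma}\label{lem:drift}
Let $\Omega=\Omega'\times\R$ with $0\in\Omega'\subseteq\R^{n-1}$, and let $x_0=0$. Let $a>0$, and suppose that $\bar a=a/\gdec$ satisfies $\ginc\bar a\le\alpha_0$ and $2\sigma\bar a^2\le\Delta$. Given $h:\R^{n-1}\to\R$, define $f(z,t)=h(z)+\phi(t)$, where
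\[
\phi(t)=-\beta t+\frac L2\max\{t-T,0\}^2,\qquad \beta=\frac{\sigma\bar a}{2},\qquad T=\frac{\Delta}{\sigma\bar a}.
\]
Suppose that, at every point $(0,t)$ and for every stepsize $\alpha\ge a$, the polling set consists of $\pm\alpha e_n$ and of vectors $(d,0)$ with $h(d)\ge h(0)-\frac\sigma2\alpha^2$. Then Algorithm~\ref{alg:ds} performs at least
\[
\frac{\theta\gdec^2\Delta}{2\sigma a^2}
\]
unsuccessful iterations before any iterate leaves the line $\{0\}\times\R$.
\end{lemma}

\begin{proof}
Suppose that $x_k=(0,t_k)$ with $t_k\le T-\bar a$, and that $\alpha_k\ge a$. This holds for $k=0$, because $T\ge2\bar a$ and $\alpha_0\ge a$. The vectors $(d,0)$ fail the decrease test by hypothesis, and $-\alpha_ke_n$ increases $f$. The vector $\alpha_ke_n$ decreases $f$ by at most $\beta\alpha_k$, with equality if $\alpha_k<\bar a$. The iteration is therefore successful exactly when $\alpha_k<\bar a$.

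After a success, $t_{k+1}=t_k+\alpha_k$ and $\alpha_{k+1}=\ginc\alpha_k<\alpha_0$, so the cap $\alpha_{\max}$ plays no role. After a failure, $\alpha_{k+1}\ge\gdec\bar a=a$. In both cases, $x_{k+1}$ is on the line and $\alpha_{k+1}\ge a$.

Every run of failures is finite, and every success advances $t_k$ by at least $a$. So there is a first index $\bar k$ with $t_{\bar k}>T-\bar a\ge T/2$. Let $n_s$ and $n_u$ count the successes and failures before $\bar k$. Each success advances $t_k$ by less than $\bar a$, and hence
\[
n_s\ge\frac{T}{2\bar a}=\frac{\gdec^2\Delta}{2\sigma a^2}.
\]
Iteration $\bar k-1$ is successful, so $\alpha_0\ginc^{n_s}\gdec^{n_u}=\alpha_{\bar k}<\alpha_0$. This gives $n_u\ge\theta n_s$.
\end{proof}

The function $\phi$ is convex, has an $L$-Lipschitz derivative, and satisfies
\begin{equation}\label{eq:phi}
\phi(0)-\inf\phi=\frac\Delta2+\frac{\beta^2}{2L}.
\end{equation}
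We apply the lemma to rules that poll a free variable separately from a cone, as the generator sets do.

\begin{assumption}\label{ass:split}
We have $\Omega=\cC\times\R$ and $x_0=0$, where $\cC\subseteq\R^{n-1}$ is a closed convex cone with nonempty interior. There is a fixed finite set $\G\subset\cC$ of unit vectors such that
\[
\D_k=\{\alpha_k(d,0):d\in\G\}\cup\{\pm\alpha_ke_n\}\qquad\text{whenever }x_k\in\{0\}\times\R.
\]
\end{assumption}

The polling order is arbitrary, and so are the polling sets away from the line. Let $\lambda(\G)\in[1,\infty]$ denote the supremum of $\omega_\G$ over $\cC\cap\B$.

\begin{theorem}\label{thm:wcclower}
There is $\epsilon_0>0$, depending only on $L$, $\Delta$ and the parameters of Algorithm~\ref{alg:ds}, with the following property. Let Assumption~\ref{ass:split} hold, let $\frac12\le\Lambda<\lambda(\G)$, and let $0<\epsilon\le\epsilon_0$. Then, for some convex $f$ satisfying Assumption~\ref{ass:f}, the algorithm uses at least
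\[
\frac{\theta\gdec^2}{32}\,(|\G|+2)\,\Lambda^2N_\epsilon
\]
evaluations before reaching $\chi(x_k)\le\epsilon$.
\end{theorem}

\begin{proof}
Some $v\in\cC\cap\B$ lies outside $\Lambda\conv(\G\cup\{0\})$. By strict separation, there is a vector $g$ with $g^Tv>0$ and $g^Tv>\Lambda g^Td$ for all $d\in\G$. Scale $g$ so that the maximum of $g^Tz$ over $z\in\cC\cap\B$ equals $2\epsilon$. Then $g^Td\le2\epsilon/\Lambda$ for all $d\in\G$. Put
\[
h(z)=-g^Tz+\frac L2\|z\|^2,\qquad a=\frac{4\epsilon}{(L+\sigma)\Lambda}.
\]
For $d\in\G$ and $\alpha\ge a$, we have
\[
h(\alpha d)\ge-\frac{2\epsilon\alpha}{\Lambda}+\frac L2\alpha^2\ge-\frac\sigma2\alpha^2.
\]
Since $a\le8\epsilon/(L+\sigma)$, Lemma~\ref{lem:drift} applies once $\epsilon_0$ is small enough.

The resulting function $f$ is convex and has an $L$-Lipschitz gradient. On the cone $\cC$,
\[
h(z)\ge-2\epsilon\|z\|+\frac L2\|z\|^2\ge-\frac{2\epsilon^2}{L}.
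\]
Together with~\eqref{eq:phi}, this gives $f(0)-\inf_\Omega f\le\Delta$ for small enough $\epsilon_0$. Finally, $\chi(0,t)\ge2\epsilon$ for every $t$, and each unsuccessful iteration on the line uses $|\G|+2$ evaluations. Substituting $a$ into the bound of Lemma~\ref{lem:drift} completes the proof.
\end{proof}

For these rules, the product of size and squared quality is thus a cost that the algorithm actually pays. The cone~\eqref{eq:cone} does not depend on $p$, so one feasible set is hard for every choice of $\G$.

\begin{corollary}\label{cor:tight}
Let $n\ge5$, $\kappa\ge1$, $0<\epsilon\le\epsilon_0$ and $m=\lfloor(n-1)/2\rfloor$. Put $\cC=\cC_\kappa\times\R_{\ge0}^{\,n-1-2m}$, $\Omega=\cC\times\R$ and $x_0=0$. In the worst case over convex objectives satisfying Assumption~\ref{ass:f}, the number of evaluations needed to reach $\chi(x_k)\le\epsilon$ is at least
\begin{enumerate}
\item[(a)] $c\,\theta\gdec^2\,n^2\kappa^2N_\epsilon$ for the generator sets~\eqref{eq:gen};
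\item[(b)] $c\,\theta\gdec^2\min\{n^2\kappa^2,2^{n/3}\}N_\epsilon$ for every polling rule satisfying Assumption~\ref{ass:split}.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\lambda(\G)=\infty$, Theorem~\ref{thm:wcclower} applies with arbitrarily large $\Lambda$. Otherwise $|\G|\ge n-1$, and we apply it with $\Lambda=\lambda(\G)/2$. It remains to bound $|\G|\lambda(\G)^2$ from below.

(a) The generator sets satisfy Assumption~\ref{ass:split}. Here $\G$ consists of the normalized columns of $A_\kappa^{-1}$, together with $e_{n-1}$ if $n$ is even. It is a basis of $\R^{n-1}$, so representations are unique. By~\eqref{eq:proj},
\[
\|A_\kappa^{-1}e_j\|^2\ge\|(I-P)e_j\|^2=\frac12\Big(1-\frac1m\Big)\ge\frac14.
\]
For a transversal $S$, the feasible unit vector $m^{-1/2}\one_S$ equals $\kappa m^{-1/2}\sum_{j\in S}A_\kappa^{-1}e_j$. Its cost is thus at least $\kappa\sqrt m/2$, and $|\G|\lambda(\G)^2\ge cn^2\kappa^2$.

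(b) Put $q=n-1$ and $p=\max\{|\G|,4q\}\le4|\G|$. If $p>2^{q/3}$, then $|\G|\lambda(\G)^2\ge|\G|\ge c\,2^{n/3}$. Otherwise, Theorem~\ref{thm:cone} in dimension $q$ gives
\[
|\G|\lambda(\G)^2\ge c\kappa^2q^2\,\frac{p/q}{\ln(p/q)}\ge cn^2\kappa^2.\qedhere
\]
\end{proof}

Part~(a) matches the leading term of Theorem~\ref{thm:wcc} with $q=n-1$ in each of $n$, $\kappa$, $L$, $\sigma$, $\Delta$ and $\epsilon$. When $\kappa=1$, the feasible set is defined by bounds, so the order $n^2\epsilon^{-2}$ is tight for generator sets on boxes as well.

Our last example shows that the truncated negative generators are essential to Theorem~\ref{thm:wcc}. Without them, the cost can grow quadratically with the size of the gradient.

\begin{example}\label{ex:gradient}
Fix $G>0$, put $a=2\epsilon/G$, and consider $\Omega=\Omega'\times\R\subset\R^3$ with
\[
\Omega'=\Big\{z\in\R^2:z_1\le0,\ \frac{z_1+z_2}{\sqrt2}\le a\Big\},\qquad h(z)=-G\,\frac{z_1+z_2}{\sqrt2}.
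\]
The constraints have condition number $1+\sqrt2$. Let $f$ be as in Lemma~\ref{lem:drift}, with $\epsilon$ small. Assumption~\ref{ass:f} holds by~\eqref{eq:phi}, because $h\ge-2\epsilon$ on $\Omega'$. The displacement $(0,\sqrt2a,0)$ shows that $\chi\ge2\epsilon$ on the line $z=0$.

On that line, both constraints are nearly active whenever $\alpha\ge a$. The approximate tangent cone is generated by $\pm e_3$, $(0,-1,0)$ and $(-1,1,0)$, and the last two vectors do not decrease $h$. Both outward normals violate $z_1\le0$ at every positive length. Lemma~\ref{lem:drift} therefore applies to polling with these tangent generators, with or without the truncated normals tested in~\cite[Section 6.1]{RR}. Both variants need at least $\theta\gdec^2\Delta G^2/(8\sigma\epsilon^2)$ iterations. The bound of Theorem~\ref{thm:wcc} for the same problem does not depend on $G$.
\end{example}

\section{Conclusion}

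For linearly independent constraints and $4n\le p\le2^{q/3}$ directions, we have determined the best worst-case constant of a $\Lambda$-PSS up to absolute factors. One-sided constraints enter through a square root multiplied by the condition number, two-sided constraints also contribute a linear term, and extra directions give only logarithmic gains. We have also shown that the method of Roberts and Royer has worst-case evaluation complexity of order $n^2\kappa^2\epsilon^{-2}$. For boxes, this is a factor $n$ below the best uniform value of $p\Lambda^2\epsilon^{-2}$.

Our results do not treat linearly dependent constraints other than opposite pairs, and the evaluation lower bounds do not cover rules that adapt or randomize their directions at a given face. It also remains to be tested whether the dense directions of Theorem~\ref{thm:explicit}, which approach many constraints in one step, improve performance in practice.

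\end{document}
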